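# Slow Convergence of Regress-Later Estimates with Hermite Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Regress-Later form of Least Squares Monte Carlo solves a regression problem without noise, and is therefore expected to converge faster than Regress-Now. We show that the opposite holds for the standard martingale basis, the Hermite polynomials of a Brownian motion. For a class of payoffs that includes calls, puts and digitals, we find the exact exponent of the Regress-Later mean-square error for every growth rate of the number of basis functions. The exponent does not depend on the payoff. With $N$ paths the best attainable error is $N^{-\beta+o(1)}$, where $\beta<1$ is determined explicitly by the ratio of the valuation date to the maturity. Regress-Now with the same paths and the same family of polynomials does better by a power of $N$ at every intermediate date. We also find the sharp constant $c_1$ such that Regress-Later diverges when the degree exceeds $c_1\log N$.

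## 1 Introduction

Least Squares Monte Carlo (LSMC) estimates the time $t$ conditional expectation of a time $T$ payoff by fitting basis functions to $N$ simulated paths. In Regress-Now, which goes back to Carriere (1996) and Longstaff and Schwartz (2001), the basis functions are evaluated at $t$. In Regress-Later, proposed by Glasserman and Yu (2004a), they are evaluated at $T$, and their conditional expectations are taken in closed form afterwards.

The known comparisons favour Regress-Later. Glasserman and Yu (2004a) obtain a better fit and less variable coefficients when the basis functions are martingales, and Bender and Steiner (2012) report numerical gains with such bases. Beutner, Pelsser and Schweizer (2013) observe that the Regress-Later residual vanishes as the basis grows. They prove a rate theorem that allows non-compact domains and give a compactly supported example with mean-square error close to $N^{-2}$. Bender and Schweizer (2021) reach arbitrary polynomial rates for smooth problems, using localized polynomials, a changed sampling law and an extension of the noiseless least squares theory of Cohen, Davenport and Leviatan (2013). Portier and Segers (2019) prove a related acceleration for unconditional expectations.

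For Hermite polynomials of a Brownian motion, the closest work is Glasserman and Yu (2004b). They show that the critical degree is $\log N/(2\log(2+\sqrt{T/t}))$, and Gerhold (2011) treats several Lévy models in the same way. These results concern Regress-Now with the exact Gram matrix in place of the sample one, and a worst case over polynomial payoffs that change with $N$. Regress-Later reproduces such payoffs without error, so they say nothing about it. For stability thresholds of polynomial least squares on bounded intervals, see Adcock, Platte and Shadrin (2019) and Xu and Zhang (2024).

We ask whether Regress-Later can be slower than Regress-Now when both use the same paths and the same martingale basis, and the degree for Regress-Later is chosen optimally. For the Hermite basis it is slower at every date $0<t<T$ and for all the usual option payoffs. The same holds for $\tanh(W(10))$, the example of Beutner, Pelsser and Schweizer (2013), on the whole real line. We obtain this from an exact formula for the error exponent of ordinary least squares with a fixed payoff.

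The main difficulty is the lower bound. We prove that the fitted polynomial is, on the exponential scale, as large as any polynomial with bounded sample norm can be. This is an analogue for random least squares of the Jentzsch–Szegő theorems for best approximants (Blatt, Saff and Simkani, 1988). The extremal function involved comes from weighted potential theory (Saff and Totik, 1997).

Section 2 sets up the model and the two estimators. Section 3 derives their convergence rates. Section 4 makes the comparison explicit and checks the assumptions for specific payoffs, and Section 5 concludes. The lemmas are proved in the appendix.

## 2 Mathematical Model for Regress-Now and Regress-Later

Let $W$ be a Brownian motion with filtration $(\mathcal F_t)$, and fix $0<t<T$. Put $S=W(t)/\sqrt t$, $Y=W(T)/\sqrt T$ and
$$r=\frac tT,\qquad \ell=\log\frac1r,\qquad \theta=\frac{1-r}{1+r}=\tanh\frac\ell2 .$$
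Let $\gamma$ be the standard normal law and $\|\cdot\|$ the norm of $L_2(\gamma)$. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and $\mathcal P_K$ the polynomials of degree at most $K$. We write $\mu(f)$ for $\int f\,d\mu$.

The payoff is $X=g(Y)$ with $g=\sum_j\alpha_jh_j\in L_2(\gamma)$. The quantity of interest is $\mathbb E[X\mid\mathcal F_t]=(Ug)(S)$, where $U$ is the self-adjoint operator given by the martingale property $Uh_j=r^{j/2}h_j$.

**Example 2.1** *(Asian and basket options).* We only use that $S$ is standard normal and $Y=\sqrt rS+\sqrt{1-r}\,S'$, with $S'$ standard normal and independent of $\mathcal F_t$. Thus $Y$ may be any standardized linear functional of a multidimensional Brownian path with $r=\operatorname{Var}(\mathbb E[Y\mid\mathcal F_t])\in(0,1)$. For $\int_0^TW(u)\,du$ one has $r=1-(1-t/T)^3$.

Both estimators use independent copies $(S_i,Y_i)$, $i\le N$, of $(S,Y)$ and a deterministic degree $K=K(N)\le N-2$.

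### 2.1 Regress-Now

Let $\hat f$ minimize $\sum_i(g(Y_i)-p(S_i))^2$ over $p\in\mathcal P_K$. Its mean-square error, given the sample, is
$$\mathcal E^{now}=\|Ug-\hat f\|^2 .$$

### 2.2 Regress-Later

Let $\mu_N$ be the empirical law of $Y_1,\dots,Y_N$ and put $\|f\|_N^2=\mu_N(f^2)$. Let $\hat g$ minimize $\|g-p\|_N$ over $p\in\mathcal P_K$, and let $\varrho=g-\hat g$. The estimator is $U\hat g$, with error
$$\mathcal E^{lat}=\|U\varrho\|^2 .$$
Put $\mathbf M(x)=(r^{j/2}h_j(x))_{0\le j\le K}$. The normal equations read $\mu_N(\varrho\mathbf M)=0$. Hence the error splits into an approximation error and an estimation error,
$$\mathcal E^{lat}=\sum_{j>K}r^j\alpha_j^2+\big|(\gamma-\mu_N)(\varrho\mathbf M)\big|^2. \tag{2.1}$$
Mehler's formula gives
$$|\mathbf M(x)|^2\le\sum_{j\ge0}r^jh_j(x)^2=(1-r^2)^{-1/2}e^{(1-\theta)x^2/2}. \tag{2.2}$$

## 3 Convergence Rates for Regress-Later with Hermite sieves

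Throughout, $L=\log N$, $R=\sqrt{2L}$ and $I=[-R,R]$. "With high probability" means with probability tending to one. With high probability all $S_i$ and $Y_i$ lie in $I$. We often substitute $x=Ry$, so that $e^{-x^2/2}=N^{-y^2}$.

We write $A\lesssim B$ if, for every $\varepsilon>0$, $A\le N^\varepsilon B$ with high probability. A bound stated for all $p$ or all $z$ holds for all of them simultaneously. A quantity is *polynomially small* if its modulus is $\lesssim N^{-\kappa}$ for some $\kappa>0$.

**Assumption 3.1.** There is $C$ such that $|g(x)|\le Ce^{C|x|}$.

**Assumption 3.2.** The transform $\chi(\xi)=\mathbb E[g(Y)e^{i\xi Y}]$ satisfies, for every $\eta>0$,
$$\lim_{u\to\infty}u^{-2}\log\max_{u\le\xi\le(1+\eta)u}|\chi(\xi)|=0 .$$

Assumption 3.2 excludes payoffs such as polynomials, for which Regress-Later is exact. The next assumption is used only when $K/L\to\infty$.

**Assumption 3.3.** Finitely many points cut $\mathbb R$ into open intervals, on each of which $g$ agrees with a function meromorphic in $\mathbb C$. Moreover, $g$ is not almost everywhere equal to an entire function.

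For $c>0$ put $a=\min(1,\sqrt{2c})$, and define a continuous even function $V_c$ on $\mathbb C$ by
$$V_c(a\cosh w)=\operatorname{Re}\Big[cw+\frac{a^2}4\big(1+e^{-2w}\big)\Big],\qquad\operatorname{Re}w\ge0 .$$
For real $y$ put
$$\psi_c(y)=2V_c(y)-\theta y^2-\max(1,y^2),$$
and let
$$\Psi(c)=\max_{y\ge0}\psi_c(y),\qquad\Phi(c)=\max\{-c\ell,\Psi(c)\}.$$
Set $\Phi(0)=0$ and $\Phi(\infty)=\infty$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $K/\log N\to c\in[0,\infty]$. If $c=\infty$, let Assumption 3.3 hold as well. Then*
$$\frac{\log\mathcal E^{lat}}{\log N}\longrightarrow\Phi(c)\qquad\text{in probability.}$$

We first record four properties of $V_c$.

**(V1)** $V_c(z)=C_c+\int\log|z-y|\,d\nu_c(y)$ for a constant $C_c$. Here $\nu_c$ is the image of $\pi^{-1}(c-\frac{a^2}2\cos2\phi)\,d\phi$ on $[0,\pi]$ under $\phi\mapsto a\cos\phi$, a positive measure of mass $c$. This follows by integrating
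$$\log|a\cosh w-a\cos\phi|=\log\frac a2+\operatorname{Re}w-2\sum_{k\ge1}\frac{\operatorname{Re}e^{-kw}}k\cos k\phi .$$

**(V2)** $V_c$ increases on $[0,\infty)$ and equals $y^2/2$ on $[-a,a]$. For $y=a\cosh(v/2)$ with $v\ge0$,
$$y^2=\tfrac{a^2}2(1+\cosh v),\qquad 2V_c(y)-y^2=cv-\tfrac{a^2}2\sinh v .$$
In particular, $2V_c(y)-y^2$ is nonincreasing on $[0,\infty)$ if $c\le\frac12$.

**(V3)** The normal derivative of $V_c$ at $y\in(-a,a)$ is $(c+a^2/2-y^2)/\sqrt{a^2-y^2}$. Hence, with $\omega_c=c/a+a/2$,
$$V_c(y+is)=\tfrac12y^2+\omega_c|s|+O(|s|y^2+s^2),\qquad|y|\le a/2,\ |s|\le1 .$$

**(V4)** $\sup_z|V_{c'}(z)-V_c(z)|/\log(2+|z|)\to0$ as $c'\to c>0$.

The proof of the theorem rests on five lemmas, all stated under its assumptions. Lemmas 3.1 and 3.3 also hold, with the same proofs and the same $L$ and $R$, when only the first $n$ paths are used, for deterministic $n\in[N/2,N]$.

**Lemma 3.1.** *Let $0<c<\infty$. For all $p\in\mathcal P_K$, $x\in I$ and $z\in\mathbb C$,*
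$$|p(x)|\lesssim\|p\|_N\,e^{x^2/4},\qquad|p(Rz)|\lesssim\|p\|_N\,N^{V_{K/L}(z)} .$$
*Both bounds also hold with $\|p1_I\|$ in place of $\|p\|_N$. Furthermore, $\|p1_I\|\lesssim\|p\|_N$, and $\|p\|\lesssim\|p\|_N$ if $c\le\frac12$.*

**Lemma 3.2.** *Let $0<c<\infty$. For all $f=\alpha g+p$ with $\alpha\in\mathbb R$ and $p\in\mathcal P_K$,*
$$|(\gamma-\mu_N)(f\mathbf M1_I)|^2\lesssim(\alpha^2+\|p\|_N^2)\,N^{\max_{[0,1]}\psi_c},$$
$$|(\gamma-\mu_N)(f\mathbf M)|^2\lesssim(\alpha^2+\|p\|_N^2)\,N^{\Psi(c)} .$$

**Lemma 3.3.** *Let $0<c<\infty$. Then*
$$\int_{\mathbb R}\Big|\frac1L\log|\hat g(Ry)|-V_c(y)\Big|\frac{dy}{1+y^2}\longrightarrow0\qquad\text{in probability.}$$
*The number of zeros of $y\mapsto\hat g(Ry)$ in any fixed compact subinterval of $(1,\infty)$, counted with multiplicity, is $o_{\mathbb P}(L)$.*

**Lemma 3.4.** *If $0\le c<\infty$, then $\sum_{j>K}r^j\alpha_j^2=N^{-c\ell+o(1)}$.*

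**Lemma 3.5.** *If $c=\infty$, then $\mathcal E^{lat}\ge(K/L)^{K/2}e^{-O_{\mathbb P}(K)}$.*

Lemma 3.3 is the central one. It says that the fit of a fixed payoff attains the worst-case bound of Lemma 3.1.

**Proof of Theorem 3.1.** Lemma 3.5 settles $c=\infty$. Note that $\|\hat g\|_N\le\|g\|_N=O_{\mathbb P}(1)$. If $c=0$, Lemma 3.1 for degree $\lfloor L/2\rfloor$ gives $\mathcal E^{lat}\le\|\varrho\|^2\lesssim1$, and Lemma 3.4 gives the matching lower bound.

Let $0<c<\infty$, and write $\psi=\psi_c$ and $\Psi=\Psi(c)$. By (2.1) and Lemmas 3.2 and 3.4,
$$N^{-c\ell}\lesssim\mathcal E^{lat}\lesssim N^{\Phi(c)}.$$
It remains to prove $\mathcal E^{lat}\gtrsim N^{\Psi}$ when $\Psi>-c\ell$.

*Case 1: $c\le\frac12$.* We show that a small final block of paths already causes fluctuations of the required size.

By (V2), $\psi$ has a maximizer $y_*\in[a,1]$. If $y=a\cosh(v/2)$ with $v\ge\ell$, then
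$$\psi(y)\le c\,[v-\sinh v-\theta(1+\cosh v)]\le c(\ell-2\sinh\ell)<-c\ell .$$
Hence $y_*<a\cosh(\ell/2)$.

Fix $\varepsilon\in(0,1)$. By (V2), $\psi(y)\ge\Psi-(1-\theta)(y_*^2-y^2)$ on $[0,y_*]$. Taking $y^2$ slightly below $(1-\varepsilon)y_*^2$, we find $y\in(0,y_*)$ and $\eta\in(0,V_c(y))$ with
$$y^2+3\eta<1-\varepsilon,\qquad\psi(y)-5\eta>\Psi-\varepsilon. \tag{3.1}$$

Put $b=y^2/(2\cosh^2(\ell/2))<c$ and $j=\lfloor bL\rfloor$, so that $j\le K$ for large $N$. The Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) gives
$$h_j(x)e^{-x^2/4}=\exp\{j(u-\tfrac12\sinh2u)+o(j)\}\quad\text{at }x=2\sqrt j\cosh u,$$
locally uniformly in $u>0$. Therefore, uniformly for $y'$ near $y$,
$$\frac1L\log\big(r^{j/2}h_j(Ry')\big)\to V_b(y')-\frac{b\ell}2,\qquad\text{and}\qquad V_b(y)-\frac{b\ell}2=\frac{(1-\theta)y^2}2. \tag{3.2}$$

Let $m=\lfloor N^{1-\varepsilon}\rfloor$, and let $\hat g_0$ be the fit from the first $N-m$ paths. Put
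$$\varrho_0=g-\hat g_0,\qquad\Delta=\hat g-\hat g_0,\qquad\tilde\mu=\frac1N\sum_{i>N-m}\delta_{Y_i}.$$
The two sets of normal equations give $\mu_N(\Delta q)=\tilde\mu(\varrho_0q)$ for all $q\in\mathcal P_K$. With $q=\Delta$, Lemma 3.1 and Markov's inequality yield
$$\|\Delta\|_N\lesssim\tilde\mu(e^{x^2/2}1_I)\lesssim N^{-\varepsilon}.$$
Taking for $q$ the coordinates of $\mathbf M$, we get
$$\gamma(\varrho\mathbf M)=\big[\gamma(\varrho_0\mathbf M)-\tilde\mu(\varrho_0\mathbf M)\big]-(\gamma-\mu_N)(\Delta\mathbf M). \tag{3.3}$$
By Lemma 3.2 the last term has norm $\lesssim N^{\Psi/2-\varepsilon}$.

Now condition on the first $N-m$ paths. Coordinate $j$ of the bracket is a constant minus $N^{-1}\sum_{i>N-m}Z_i$, where the $Z_i=r^{j/2}h_j(Y_i)\varrho_0(Y_i)$ are i.i.d. Put
$$\lambda=N^{V_c(y)+(1-\theta)y^2/2-\eta},\qquad p_N=N^{-y^2-\eta}.$$
With high probability the conditional law of $Z_i$ has the following two properties.

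- It gives mass at least $p_N$ to $\{|Z_i|>2\lambda\}$. Indeed, by Lemma 3.3, (3.2) and Assumption 3.1, this inequality holds for $Y_i/R$ in at least half of a small fixed neighbourhood of $y$.
- It gives mass at least $\frac12$ to $\{|Z_i|\le\lambda\}$. Indeed, by Lemma 3.1 and (2.2), this inequality holds whenever $|Y_i|\le1$.

So no interval of length $\lambda$ has mass above $1-p_N$. In this situation the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that the sum of $m$ independent copies falls in any given interval of length $k\lambda$, $k\ge1$, with probability at most $Ck/\sqrt{mp_N}$, where $C$ is absolute.

Take $k=N^{-\eta}\sqrt{mp_N}$, which exceeds one for large $N$ by (3.1). With high probability the bracket in (3.3) then has norm at least
$$\frac{k\lambda}{2N}\ge\frac13N^{(\psi(y)-\varepsilon-5\eta)/2}.$$
By (3.1) this exceeds $N^{\Psi/2-\varepsilon}$ by a power of $N$. Thus $\mathcal E^{lat}\ge|\gamma(\varrho\mathbf M)|^2\ge N^{\Psi-2\varepsilon}$ with high probability, and $\varepsilon$ was arbitrary.

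*Case 2: $c>\frac12$.* Here the error comes from outside the sample range, and we must rule out cancellation there.

By (V2), $\max_{[0,1]}\psi=-\theta<\Psi$, so $\psi$ has a maximizer $y_*>1$. Since $c\ell>\theta$, the normal equations and Lemmas 3.1 and 3.2 give
$$\|U(\varrho1_I)\|^2\le|\gamma(\varrho\mathbf M1_I)|^2+r^K\|\varrho1_I\|^2\lesssim N^{-\theta}.$$
Also $\|g1_{I^c}\|^2\lesssim N^{-1}$. It therefore suffices to show that $\|U(\hat g1_{I^c})\|\gtrsim N^{\Psi/2}$.

Let $J\subset(1,\infty)$ be a compact interval with $y_*$ in its interior. Let $P$ be the monic polynomial whose zeros are those of $\hat g(R\,\cdot)$ in $J$, with multiplicity. By Lemma 3.3 its degree $n$ is $o_{\mathbb P}(L)$. Put $\sigma=(1-\theta)y_*/2$ and
$$\phi(x)=P(x/R)\,e^{R\sigma x}\,N^{-(1-\theta)y_*^2/2}.$$

The expansion $e^{\zeta x}=e^{\zeta^2/2}\sum_j\zeta^jh_j(x)/\sqrt{j!}$ shows that $\zeta\mapsto U^{-1}e^{\zeta x}$ is an entire $L_2(\gamma)$-valued function with norm at most $\exp(|\zeta|^2/(1-\theta))$. For any $\eta>0$, Cauchy's estimate on the circle $|\zeta-R\sigma|=\eta R$ gives
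$$\big\|U^{-1}\big((x/R)^ke^{R\sigma x}\big)\big\|\le k!\,(\eta R^2)^{-k}\,N^{2(\sigma+\eta)^2/(1-\theta)}.$$
With high probability $k!(\eta R^2)^{-k}\le1$ for all $k\le n$. The absolute values of the coefficients of $P$ sum to at most $C^n$. As $\eta$ is arbitrary, $\|U^{-1}\phi\|\lesssim1$, and so
$$|\gamma(\hat g\phi1_{I^c})|\lesssim\|U(\hat g1_{I^c})\|.$$

For $|y|\ge1$ the integrand on the left has modulus
$$|\hat g\phi|(Ry)\,N^{-y^2}=\frac{|\hat g(Ry)|}{N^{V_c(y)}}\,|P(y)|\,N^{[\psi(y)-(1-\theta)(y-y_*)^2]/2}.$$
By Lemma 3.1, (V4) and $|P(y)|\le(C+|y|)^n$, the integral over $y\notin J$ is $\lesssim N^{\Psi/2-\kappa}$ for some $\kappa>0$. On $J$ the integrand has constant sign. The logarithms of the first two factors, divided by $L$, tend to zero in $L_1(J)$ in probability, by Lemma 3.3. So the integral over $J$ has modulus $\gtrsim N^{\Psi/2}$. ∎

We now turn to Regress-Now, for which an upper bound suffices.

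**Theorem 3.2.** *Let Assumption 3.1 hold and let $K\le\frac12\log N$. Then $\mathcal E^{now}\lesssim r^K+N^{-1}$.*

**Proof.** In this proof $\|\cdot\|_N$ refers to $S_1,\dots,S_N$. Let $f=Ug$, and let $f_K$ be its Hermite expansion up to degree $K$. Then $\|f-f_K\|^2\le r^K\|g\|^2$.

The polynomial $\hat f-f_K$ is the sum of the sample projections of $f-f_K$ and of the errors $g(Y_i)-f(S_i)$. The first has squared sample norm at most $\|f-f_K\|_N^2=O_{\mathbb P}(r^K)$. Given the $S_i$, the errors are independent and centred, with variances at most $Ce^{C|S_i|}$. So the squared sample norm of the second projection has conditional mean at most
$$\frac{K+1}N\,C\max_ie^{C|S_i|}\lesssim N^{-1}.$$
Finally, Lemma 3.1 for degree $\lfloor L/2\rfloor$ gives $\|\hat f-f_K\|\lesssim\|\hat f-f_K\|_N$. ∎

The difference between the two theorems can be read off from the regression errors. The Regress-Now noise does not vanish, but its variance is at most $N^{o(1)}$ on the whole sample range. The Regress-Later residual vanishes in sample mean square. However, by Lemma 3.3 it is typically of size $e^{x^2/4}$ for $|x|\le aR$, up to factors $N^{o(1)}$. In (2.1) it is multiplied by $\mathbf M(x)$, which gives the most weight to these remote paths.

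**Remark 3.1.** There is no conflict with Theorem 3.1 of Beutner, Pelsser and Schweizer (2013), which assumes that the expansion of $g$ converges in $L_4$. Since $\|h_j\|_{L_4(\gamma)}=3^{j/2+o(j)}$ (see Glasserman and Yu, 2004b), that assumption forces the $\alpha_j$ to decay geometrically. By Lemma 3.4 it fails for the payoffs considered here.

**Remark 3.2.** The loss is caused by the least squares step. The cruder fit $\tilde g=\sum_{j\le K}\mu_N(gh_j)h_j$, which uses the exact Gram matrix, satisfies
$$\mathbb E\|U(g-\tilde g)\|^2\le r^K\|g\|^2+N^{-1}\gamma(g^2|\mathbf M|^2)=O(r^K+N^{-1})$$
for every $K$, by (2.2) and Assumption 3.1.

## 4 Explicit rates for standard payoffs

Put
$$H(v)=v+1+e^{-v}-\theta(1+\cosh v),\qquad v_1=\log\frac{1+3r}{1-r}.$$
We have $H'(v)=(1-e^{-v})(1-\theta(1+e^v)/2)$. So $H$ increases from $H(0)=2(1-\theta)$ to $H(v_1)=v_1$ and then decreases. By (V2),
$$\Psi(c)=\begin{cases}c\,H\big(\min\{v_1,\operatorname{arcosh}(1/c-1)\}\big)-1,&0<c\le\frac12,\\[4pt]\displaystyle\max_{v\ge0}\Big[cv-\tfrac12\sinh v-\tfrac\theta2(1+\cosh v)\Big],&c\ge\frac12 .\end{cases}\tag{4.1}$$

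**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold. The equation $\Psi(c)=-c\ell$ has a unique solution $c_0>0$. Put*
$$\beta=c_0\ell,\qquad\beta^{now}=\min\Big(1,\frac\ell2\Big),\qquad c_1=\min_{v>0}\frac{\sinh v+\theta(1+\cosh v)}{2v}.$$

*(i) For every sequence $K(N)\le N-2$ we have $\mathcal E^{lat}\gtrsim N^{-\beta}$. If $K\sim c_0\log N$, then $\mathcal E^{lat}=N^{-\beta+o_{\mathbb P}(1)}$.*

*(ii) If $K=\lfloor\frac12\log N\rfloor$, then $\mathcal E^{now}\lesssim N^{-\beta^{now}}$. Moreover, $\beta<\beta^{now}\le1$.*

*(iii) Let $K/\log N\to c$. Then $\mathcal E^{lat}\to0$ in probability if $0<c<c_1$, and $\mathcal E^{lat}\to\infty$ in probability if $c_1<c\le\infty$.*

**Proof.** Differentiation gives $\partial_cV_c(y)=\operatorname{arcosh}(y/a)$ for $y>a$, and $\partial_cV_c(y)=0$ for $0\le y<a$. Hence $\Psi$ is nondecreasing. By (4.1) it is continuous and larger than $-1$, with $\Psi(0+)=-1$ and $\Psi(\frac12)=-\theta>-\ell/2$. So $c_0$ exists, is unique, lies in $(0,\frac12)$ and minimizes $\Phi$.

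Part (i) follows from Theorem 3.1, applied along subsequences on which $K/L$ converges in $[0,\infty]$. For (ii), use Theorem 3.2 together with $\beta=c_0\ell<\ell/2$ and $\beta=-\Psi(c_0)<1$. For (iii), note that $c_1>\frac12$. By (4.1) and monotonicity, $\Psi$ is negative on $(0,c_1)$ and positive on $(c_1,\infty)$. ∎

For $r\le\frac15$ we have $1+\cosh v_1\le\frac94<\log10\le\ell+v_1$. Then (4.1) gives $c_0=1/(\ell+v_1)$, that is,
$$\beta=\log\frac1r\Big/\log\frac{1+3r}{r(1-r)} .$$
Some values are listed below.

| $t/T$ | $\beta$ | $\beta^{now}$ | $c_0$ | $c_1$ |
|---|---|---|---|---|
| 0.1 | 0.862 | 1 | 0.374 | 1.586 |
| 0.2 | 0.699 | 0.805 | 0.434 | 1.410 |
| 0.5 | 0.337 | 0.347 | 0.486 | 1.010 |

It remains to check the assumptions for specific payoffs.

**Example 4.1** *(Calls, puts and digitals).* Suppose that on each of finitely many intervals covering $\mathbb R$, $g$ is a linear combination of functions $x^ne^{\sigma x}$, and that the combination is not the same on all of them. This covers calls, puts, digitals and spreads in the Bachelier model. It also covers them in the Black–Scholes model, with polynomials in the log-price. Assumptions 3.1 and 3.3 are clear.

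Let $k\ge0$ be the least order at which $g^{(k)}$ has a jump. Integration by parts gives
$$|\chi(\xi)|=\xi^{-k-1}\Big|\sum_ld_le^{i\xi x_l}\Big|+O(\xi^{-k-2}),$$
where the $x_l$ are the break points and the real numbers $d_l$ are not all zero. The mean square of the sum over $[u,(1+\eta)u]$ tends to $\sum_ld_l^2>0$. Hence Assumption 3.2 holds.

**Example 4.2** *(A smooth payoff).* Let $g(x)=\tanh(\sigma x)$ with $\sigma>0$. The choice $\sigma=\sqrt{10}$ gives $X=\tanh(W(10))$. Assumptions 3.1 and 3.3 are clear. Moving the contour past the simple pole at $i\pi/(2\sigma)$ gives $|\chi(\xi)|\sim Ce^{-\pi\xi/(2\sigma)}$ with $C>0$, so Assumption 3.2 holds. This bounded analytic payoff therefore has the same exponents as a digital option.

## 5 Conclusion

A vanishing regression error does not by itself make Regress-Later the faster method. With the Hermite basis its error exponent is a function $\Phi$ common to all the payoffs above. The best rate is slower than $N^{-1}$ and slower than that of Regress-Now, and the estimator diverges beyond degree $c_1\log N$.

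These statements concern exponents. The factors $N^{o(1)}$ depend on the payoff and may well favour Regress-Later at moderate sample sizes. Payoffs depending on several Gaussian factors, several exercise dates and data-dependent degrees have not been treated.

## Appendix

### A Proofs

**Proof of Lemma 3.1.** Choose a Taylor polynomial $\tau$ of $e^{-x^2/4}$, of degree $O(L)$, with $\frac12\le\tau(x)e^{x^2/4}\le2$ on $I$. Then $f=p\tau$ has degree at most $d=\lceil CL\rceil$.

Fix $\varepsilon\in(0,\frac12)$ and divide $I'=(1-\varepsilon)I$ into $4d^2$ equal cells. For large $N$ every cell $J$ has $N\gamma(J)\ge N^\varepsilon$. By Chebyshev's inequality and a union bound, with high probability $\mu_N(J)\ge\gamma(J)/2$ for all cells.

Markov's inequality for derivatives of polynomials shows that $|f|\ge\frac12\max_{I'}|f|$ on a cell where this maximum is attained. On each cell $e^{x^2/2}$ varies by a bounded factor. Keeping only that cell in $\|p\|_N^2$, we obtain $\max_{I'}|f|\le CL\|p\|_N$. The same argument applies to $\|p1_I\|$.

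The extremal property of the Chebyshev polynomials gives $\max_I|f|\le e^{Cd\sqrt\varepsilon}\max_{I'}|f|$ with $C$ absolute. As $\varepsilon$ is arbitrary, the first bound follows.

The function $L^{-1}\log|p(Rz)|-V_{K/L}(z)$ is subharmonic off the support of $\nu_{K/L}$ and bounded above near infinity. On that support $N^{V_{K/L}(y)}=e^{(Ry)^2/4}$. The maximum principle gives the second bound. The last two claims follow by integration, using (V2) and (V4). ∎

**Proof of Lemma 3.2.** Let $Q_0,\dots,Q_K$ be an orthonormal basis of $\mathcal P_K$ in $L_2(I,\gamma)$. By Lemma 3.1, (V4) and Assumption 3.1, every $f\in\{g,Q_0,\dots,Q_K\}$ satisfies
$$|f(Ry)|\le N^{V_c(y)+o(1)(1+|y|)},\qquad y\in\mathbb R,$$
uniformly in $f$. With (2.2) this gives
$$\mathbb E|(\gamma-\mu_N)(f\mathbf M1_I)|^2\le N^{-1}\gamma(f^2|\mathbf M|^21_I)\le N^{\max_{[0,1]}\psi_c+o(1)}$$
and
$$|\gamma(f\mathbf M1_{I^c})|\le CR\int_{|y|>1}N^{\psi_c(y)/2+o(1)(1+|y|)}\,dy\le N^{\Psi(c)/2+o(1)}.$$
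With high probability $\mu_N(I^c)=0$. There are only $K+2=N^{o(1)}$ functions, so Markov's inequality gives both claims for all of them at once.

The coefficient vector of $p\in\mathcal P_K$ in this basis has norm $\|p1_I\|\lesssim\|p\|_N$. The general case therefore follows from the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 3.3.** Put $u(z)=L^{-1}\log|\hat g(Rz)|$ and $V=V_{K/L}$. By Lemma 3.1 there are numbers $\varepsilon_N\to0$ such that $u\le V+\varepsilon_N$ on $\mathbb C$ with high probability. We work on this event and define
$$D=\int_{\mathbb R}\frac{V(y)+\varepsilon_N-u(y)}{1+y^2}\,dy\in[0,\infty].$$
By (V4), the first claim follows if $\mathbb P(D\ge6\pi\eta)\to0$ for every $\eta\in(0,\omega_c/2)$.

By Assumption 3.2 there is a deterministic $\omega=\omega_N\in[\omega_c-2\eta,\omega_c-\eta]$ such that $\xi=\omega L/R$ satisfies
$$|\chi(\xi)|=N^{-o(1)}. \tag{A.1}$$
Note that $|e^{i\xi Rz}|=N^{-\omega\operatorname{Im}z}$. We show that the residual has almost no component at frequency $\xi$, and that the same is true of the fit when $D\ge6\pi\eta$.

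*Step 1: the residual.* Let $z_k$ be the $k/(K+1)$ quantile of $\nu_c/c$, and put $Q(z)=N^{C_c}\prod_{k=1}^K(z-z_k)$. By (V1), $L^{-1}\log|Q|\to V_c$ locally uniformly off $[-a,a]$. Since $|Q(y)|\le|Q(y+is)|$ for real $y,s$ and $V_c$ is continuous, (V2) also gives $|Q(y)|\le N^{y^2/2+o(1)}$ on $[-1,1]$.

Let $\Gamma$ be the boundary of the rectangle $[-2,2]\times[-s,s]$. For small fixed $s>0$ there is $\kappa>0$ with $V_c(z)-\omega|\operatorname{Im}z|\ge\kappa$ on $\Gamma$. Where $|\operatorname{Re}z|\le a/2$, this follows from (V3) and $\omega\le\omega_c-\eta$. Elsewhere it follows by continuity, because $V_c(y)\ge a^2/8$ for real $|y|\ge a/2$.

Let $q$ be the polynomial of degree less than $K$ that interpolates $e^{i\xi x}$ at the points $Rz_k$. Hermite's remainder formula
$$e^{i\xi Ry}-q(Ry)=\frac{Q(y)}{2\pi i}\oint_\Gamma\frac{e^{i\xi Rz}}{Q(z)(z-y)}\,dz$$
gives $|e^{i\xi x}-q(x)|\le N^{-\kappa+o(1)}e^{x^2/4}$ on $I$. Now $\mu_N(\varrho q)=0$, $\|\varrho\|_N=O_{\mathbb P}(1)$ and $\mu_N(e^{x^2/2}1_I)\lesssim1$. By the Cauchy–Schwarz inequality, $\mu_N(\varrho e^{i\xi x})$ is polynomially small.

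*Step 2: the fit.* Suppose that $D\ge6\pi\eta$. In the upper half-plane, $u$ is at most the Poisson integral of its boundary values. By (V1), $V$ equals its Poisson integral. At $y+is$ with $|y|\le\frac12$ and $0<s\le1$, the Poisson kernel in the variable $y'$ is at least $s/(2\pi(1+y'^2))$. Therefore
$$u(y+is)\le V(y+is)+\varepsilon_N-3\eta s .$$
Combine this with (V3) and $\omega\ge\omega_c-2\eta$. For a small fixed $s_0>0$, and $x=R(y+is)$ with $|y|\le a/2$ and $0\le s\le s_0$, we obtain
$$\big|\hat g(x)e^{i\xi x}e^{-x^2/2}\big|\le N^{-\eta s/2-y^2/4+o(1)} .$$
Let $B=[-aR/2,aR/2]$. Replacing $B$ by the other three sides of this rectangle shows that $\gamma(\hat ge^{i\xi x}1_B)$ is polynomially small.

*Step 3: comparison of the two measures.* By Lemma 3.1 and Cauchy's estimate on circles of radius one, $|\hat g|+|\hat g'|\lesssim N^{1/8}$ on $B$. The distribution functions of $\mu_N$ and $\gamma$ differ uniformly by $O_{\mathbb P}(N^{-1/2})$. Integration by parts therefore gives
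$$|(\mu_N-\gamma)(\hat ge^{i\xi x}1_B)|\lesssim N^{-3/8}.$$
Moreover,
$$\mu_N(|\hat g|1_{B^c})\le\|\hat g\|_N\,\mu_N(B^c)^{1/2}\lesssim N^{-a^2/8},\qquad(\mu_N-\gamma)(ge^{i\xi x})=O_{\mathbb P}(N^{-1/2}).$$

Add the estimates of the three steps. Outside an event of vanishing probability, $D\ge6\pi\eta$ implies $|\chi(\xi)|\le N^{-\kappa'}$ for a fixed $\kappa'>0$. This contradicts (A.1) for large $N$, and the first claim follows.

For the second claim, let $y_1,\dots,y_n$ be the zeros in a compact interval $J\subset(1,\infty)$ of positive length. Let $G$ be the Green function of the complement of $[-1,1]$ in the Riemann sphere. The function $u-V+L^{-1}\sum_kG(\cdot,y_k)$ extends subharmonically to that domain and has boundary values at most $\varepsilon_N$. By the maximum principle,
$$V+\varepsilon_N-u\ge\frac nL\inf_{J\times J}G\quad\text{on }J.$$
The infimum is positive, so $n/L\le CD\to0$ in probability. ∎

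**Proof of Lemma 3.4.** The sum is at most $r^K\|g\|^2$. For the lower bound, fix $\eta>0$. By Assumption 3.2 there is $\xi$ with $\xi^2\in[(c+\eta)L,(c+2\eta)L]$ and $|\chi(\xi)|=N^{-o(1)}$.

The squared moduli of the Hermite coefficients of $e^{i\xi x}$ are the Poisson probabilities $e^{-\xi^2}\xi^{2j}/j!$. By Chernoff's bound, their sum outside the range $K<j\le(c+3\eta)L$ is polynomially small. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_{K<j\le(c+3\eta)L}\alpha_j^2\ge N^{-o(1)} .$$
In this range $r^j\ge N^{-(c+3\eta)\ell}$, and $\eta$ is arbitrary. ∎

**Proof of Lemma 3.5.** We show that the last path prevents the leading coefficient of $\hat g$ from being small.

Let $\mu'=\sum_{i<N}\delta_{Y_i}$, and let $q_0,\dots,q_K$ be its orthonormal polynomials. Let $p_0$ be the fit from the first $N-1$ paths. Put
$$b=\mu'(gq_K),\qquad k=\sum_{j\le K}q_j^2,\qquad F=b\,(1+k)+(g-p_0)\,q_K .$$
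Adding the observation at $Y_N=x$ changes the fit by $\frac{(g-p_0)(x)}{1+k(x)}\sum_jq_j(x)q_j$. So the coefficient of $q_K$ in $\hat g$ is $F(Y_N)/(1+k(Y_N))$.

*Step 1: almost sure bounds.* Realize all samples on one sequence $Y_1,Y_2,\dots$. Almost surely, $\max_{i\le N}|Y_i|\le2R$ for large $N$. By the strong law, $\mu'(g^2)=O(N)$. Comparison with fixed Hermite partial sums gives
$$\mu'((g-p_0)^2)=o(N). \tag{A.2}$$

On the unit disc, the moduli of the Lagrange polynomials for the nodes $Y_1,\dots,Y_{K+1}$ sum to at most
$$\Lambda=\sum_i\prod_{j\ne i}\frac{1+|Y_j|}{|Y_i-Y_j|}.$$
Conditioning on $Y_i$ in the $i$th term shows that $\mathbb E\Lambda^{1/2}\le(K+1)C^K$. Since $K/L\to\infty$, the Borel–Cantelli lemma gives $\Lambda\le e^{O(K)}$ almost surely.

At the nodes, $|q_j|\le1$ and $|p_0|=O(\sqrt N)$. Also $|b|=O(\sqrt N)$. For $p\in\mathcal P_K$ and $|z|\ge1$ we have $|p(z)|\le|z|^K\max_{|z'|\le1}|p(z')|$. Hence $q_j$, $p_0$, $k$ and $b$ are bounded by $e^{O(K)}$ on each compact subset of $\mathbb C$.

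*Step 2: two facts about $q_K$.* First, each fixed interval $J=[x_0-2\delta,x_0+2\delta]$ contains a zero of $q_K$ for large $N$. To see this, consider
$$f(x)=\Big(1-\frac{(x-x_0)^2}{9R^2}\Big)^{K-1}.$$
Gaussian quadrature for $\mu'$ is exact for $f$. Its weights are positive, and its nodes are the zeros of $q_K$, which lie in $[-2R,2R]$. If no node lies in $J$, then $\mu'(f)\le N(1-4\delta^2/(9R^2))^{K-1}$. The strong law gives $\mu'(f)\ge C^{-1}N(1-\delta^2/(9R^2))^{K-1}$. These bounds are incompatible as $K/R^2\to\infty$.

Second, orthogonality gives
$$q_K(z)\int\frac{q_K(x)}{z-x}\,d\mu'(x)=\int\frac{q_K(x)^2}{z-x}\,d\mu'(x)$$
for non-real $z$. Take the imaginary part on the right and use the Cauchy–Schwarz inequality on the left. This yields
$$|q_K(z)|\ge\frac{|\operatorname{Im}z|^2}{\sqrt N\,(|z|+2R)^2}. \tag{A.3}$$

*Step 3: $F$ is rarely small.* We claim that almost surely
$$\gamma\big(|F|\le(K/L)^{-K/4}\big)\to0. \tag{A.4}$$
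The argument is of the kind used in Ostrowski's theory of overconvergence. Call a sequence *negligible* if it is $O(e^{-AK})$ for every $A$.

We use the following consequence of the two-constant theorem (Ransford, 1995, Section 4.3). Let functions be holomorphic in a domain $\Omega$ and bounded by $e^{O(K)}$ on each compact subset. Suppose they are negligible on closed subsets of a fixed compact segment in $\Omega$, and that the lengths of these subsets are bounded below. Then they are negligible on every compact subset of $\Omega$. Indeed, take a thin rectangle in $\Omega$ based on a slightly longer segment. Seen from a fixed disc inside it, the subsets have harmonic measure bounded below. The functions are thus negligible on that disc, and a second application of the theorem extends this to compact subsets of $\Omega$.

Suppose that (A.4) fails along a subsequence. Passing to a further subsequence, we find a compact interval $J$ inside one of the intervals of Assumption 3.3 such that $F$ is negligible on closed subsets of $J$ of length bounded below. Let $g_1$ be the meromorphic function equal to $g$ on $J$, and let $\Omega$ be the complement of its poles. Then $b(1+k)+(g_1-p_0)q_K$ is negligible on compact subsets of $\Omega$.

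Evaluating at a zero of $q_K$ in $J$, where $k\ge0$, shows that $b$ is negligible. Hence so is $(g_1-p_0)q_K$. By (A.3), $g_1-p_0$ is negligible on a segment in $\Omega\setminus\mathbb R$, and therefore on all compact subsets of $\Omega$.

Thus the polynomials $p_0$ converge to $g_1$ locally uniformly in $\Omega$. By the maximum principle $g_1$ has no poles, so it is entire. Now (A.2) and the strong law give $\int_{-n}^n(g-g_1)^2\,d\gamma=0$ for every integer $n\ge1$. This contradicts Assumption 3.3 and proves (A.4).

*Step 4: conclusion.* Since $Y_N$ is independent of the earlier paths, (A.4) and Step 1 give
$$\frac{|F(Y_N)|}{1+k(Y_N)}\ge(K/L)^{-K/4}e^{-O_{\mathbb P}(K)} .$$
The leading coefficient of $q_K$ is $1/\mu'(x^Kq_K)\ge N^{-1/2}(2R)^{-K}$, and that of $h_K$ is $1/\sqrt{K!}$. So the $K$th Hermite coefficient of $\hat g$ satisfies
$$|\hat\alpha_K|\ge(K/L)^{K/4}e^{-O_{\mathbb P}(K)} .$$
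The lemma follows from $\mathcal E^{lat}\ge r^K(\hat\alpha_K-\alpha_K)^2$ and $|\alpha_K|\le\|g\|$. ∎
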